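# A Summable-Increments Approach to the Convergence of Variance Minimization TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance Minimization TD (VMTD) subtracts a running mean from the TD error. Its convergence theorem, due to Chen et al. (2024), can be obtained from two-time-scale ODE theory or from the Robbins–Siegmund theorem. This paper gives a short proof that needs neither, under the same hypotheses. One second-moment estimate shows that the truncated cube of the parameter error has absolutely summable increments, and almost sure convergence follows. We also show by example that the companion statements for the off-policy algorithms VMTDC and VMETD are false.

## 1 Introduction

Temporal-difference (TD) algorithms often learn an auxiliary quantity alongside the value function. In VMTD (Chen et al. 2024) this quantity is the mean TD error. The same update appears as value-based reward centering (Naik et al. 2024) and as centered TD (Chen et al. 2025). The main theorem of Chen et al. (2024), their Theorem 2, says that linear on-policy VMTD converges with probability one. There are two established routes to such a result.

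On the ODE route, Borkar (1997) proved convergence of two-time-scale recursions whose iterates are assumed bounded. Chen et al. (2024, 2025) combine this with Hirsch's lemma and apply the stability criterion of Borkar and Meyn (2000) to each time scale separately. Boundedness of a coupled recursion is a substantial problem of its own, treated by Lakshminarayanan and Bhatnagar (2017) and, for Markovian noise, by Mahadevan et al. (2026).

On the martingale route, one takes a Lyapunov function from singular perturbation theory (Saberi and Khalil 1984; see also Gupta, Srikant, and Ying 2019) and applies the almost-supermartingale theorem of Robbins and Siegmund (1971). Doan (2020) did this under additional conditions on the step sizes and noise. Vidyasagar (2026) removed these conditions. His theorem gives the simplest earlier route to the VMTD result that we know, once the stability of the key matrix and a noise bound have been verified.

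Both routes control the sample paths of both iterates by means of a general convergence theorem. The VMTD theorem, however, concerns only the slow iterate. Is it enough to control the fast iterate in expectation?

**This paper makes two contributions.** (1) We prove the VMTD theorem without ODEs, martingale theorems, stopping times, or any pathwise bound or limit for the fast iterate. (2) We give counterexamples showing that the two off-policy convergence statements of Chen et al. (2024) cannot be proved as they stand.

The ingredients have precedents. Our quadratic function is the sum of squared residuals used by Doan (2020), and the positivity argument adapts that of Tsitsiklis and Van Roy (1997). Passing from weighted summability to convergence is familiar in optimization, where it is done by counting excursions (Bertsekas and Tsitsiklis 2000). We instead adapt a device of Tao (1997) from adaptive control: if $f$ is square integrable and $f'$ is bounded, then $(f^3)'$ is integrable. The simplification comes from applying a truncated, discrete form of this device to the slow iterate alone.

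## 2 Background

### 2.1 Markov Decision Process

We work in the setting of Chen et al. (2024): a Markov decision process with finitely many states and actions, bounded rewards, and discount factor $\gamma\in(0,1)$. The value of a state $s$ is approximated by $\theta^\top\phi(s)$, where $\phi(s)\in\mathbb R^m$.

A transition gives a triple $(\phi,r,\phi')$ consisting of the current feature vector, the reward, and the next feature vector. Write $|\cdot|$ for the Euclidean norm and $\mathrm{Cov}(X,Y)=\mathbb E[XY^\top]-\mathbb E[X]\mathbb E[Y]^\top$. Set
$$
\psi=\phi-\gamma\phi',\qquad \mathbf A=\mathrm{Cov}(\phi,\psi),\qquad b=\mathrm{Cov}(\phi,r).
$$
The means of $\phi,\psi,r$ are denoted by $\bar\phi,\bar\psi,\bar r$. The key matrix $\mathbf A$ need not be symmetric.

### 2.2 On-policy and Off-policy Learning

In on-policy learning the current state is drawn from the stationary distribution of the policy, so the next state has the same distribution. Our proof uses only two consequences of this model:
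$$
\mathrm{Cov}(\phi',\phi')=\mathrm{Cov}(\phi,\phi),\tag{1}
$$
$$
\mathbb E\big[(1+|\phi|^2)(1+r^2+|\psi|^2)\big]<\infty.\tag{2}
$$
The original proof also uses (1). Condition (2) says that the coefficients of the updates have finite second moments. It holds automatically in the model, since the triples are bounded.

For the off-policy examples we use the 2-state problem of Chen et al. (2024). In either state, the action *left* leads to state 1 and the action *right* leads to state 2. The behavior policy chooses each action with probability $1/2$, and the target policy always chooses *right*.

## 3 Variance Minimization Algorithms

All three algorithms start from arbitrary fixed initial values and use the TD error $\delta_k=r_k-\psi_k^\top\theta_k$.

### 3.1 On-policy Learning: VMTD

With the centered error $e_k=\delta_k-\omega_k$, VMTD is
$$
\theta_{k+1}=\theta_k+\alpha_ke_k\phi_k,\qquad \omega_{k+1}=\omega_k+\beta_ke_k.\tag{3}
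$$

### 3.2 Off-policy Learning: VMTDC and VMETD

These algorithms are needed only for the counterexamples. VMTDC updates $\omega_k$ as in (3) and sets
$$
\theta_{k+1}=\theta_k+\alpha_k\big(e_k\phi_k-\gamma\phi_k'\phi_k^\top u_k\big),\qquad
u_{k+1}=u_k+\zeta_k\big(e_k-\phi_k^\top u_k\big)\phi_k.
$$
VMETD uses the importance ratio $\rho_k$ and the trace $F_k=1+\gamma\rho_{k-1}F_{k-1}$, with $F_0=1$. It is (3) with $e_k=F_k\rho_k\delta_k-\omega_k$.

## 4 Theoretical Analysis

We first prove the main theorem in full and then discuss its scope.

**Theorem 1** (Convergence of VMTD; Chen et al. 2024, Theorem 2). *Run (3) on i.i.d. on-policy triples $(\phi_k,r_k,\phi_k')$, or more generally on any i.i.d. triples satisfying (1) and (2). Suppose that the step sizes are positive and satisfy*
$$
\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad \sum_k(\alpha_k^2+\beta_k^2)<\infty,\qquad \alpha_k=o(\beta_k).
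$$
*If $\mathbf A$ is nonsingular, then $\theta_k\to\mathbf A^{-1}b$ with probability one.*

*Proof.* Let $\mathbb E_k$ denote expectation given the triples with index less than $k$. The letter $K$ denotes deterministic constants that are independent of $k$ and may change from line to line.

**Step 1: the key matrix is positive definite.** Let $x\ne0$. Since $\mathrm{Cov}(x^\top\phi,\psi)=x^\top\mathbf A\neq0$, the variable $x^\top\phi$ has positive variance. By Cauchy–Schwarz and (1),
$$
x^\top\mathbf Ax=\mathrm{Var}(x^\top\phi)-\gamma\,\mathrm{Cov}(x^\top\phi,x^\top\phi')\ge(1-\gamma)\mathrm{Var}(x^\top\phi)>0.
$$
Hence there is $\lambda>0$ with $x^\top\mathbf Ax\ge\lambda|x|^2$ for all $x$.

**Step 2: a second-moment estimate.** Put
$$
x_k=\theta_k-\mathbf A^{-1}b,\qquad z_k=\mathbb E_ke_k=\bar r-\bar\psi^\top\theta_k-\omega_k,\qquad V_k=|x_k|^2+z_k^2.
$$
By (3),
$$
x_{k+1}-x_k=\alpha_ke_k\phi_k,\qquad z_{k+1}-z_k=-\alpha_k\bar\psi^\top e_k\phi_k-\beta_ke_k.
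$$
Moreover,
$$
\mathbb E_k[e_k\phi_k]=z_k\bar\phi-\mathbf Ax_k,\qquad \mathbb E_k\big[e_k^2(1+|\phi_k|^2)\big]\le K(1+V_k).\tag{4}
$$
The identity holds because the conditional covariance of $\phi_k$ and $e_k$ is $b-\mathbf A\theta_k$. The bound follows from (2), since $e_k^2\le(1+r_k^2+|\psi_k|^2)(1+|\theta_k|^2+\omega_k^2)$ and $(\theta_k,\omega_k)$ is a fixed affine function of $(x_k,z_k)$. In particular, every $\mathbb EV_k$ is finite, by induction.

Expanding the squares and using (4) and $\alpha_k\le K\beta_k$ gives
$$
\mathbb E_kV_{k+1}\le V_k-2\alpha_k(x_k-z_k\bar\psi)^\top(\mathbf Ax_k-z_k\bar\phi)-2\beta_kz_k^2+K\beta_k^2(1+V_k).
$$
By Step 1 and the arithmetic–geometric mean inequality, there is a constant $L>0$ such that, for all $x$ and $z$,
$$
(x-z\bar\psi)^\top(\mathbf Ax-z\bar\phi)\ge\lambda|x|^2-K|z|(|x|+|z|)\ge\tfrac\lambda2(|x|^2+z^2)-Lz^2.
$$
For all large $k$ we have $\beta_k\ge L\alpha_k$, and therefore
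$$
(1+\mathbb EV_{k+1})+\lambda\alpha_k\mathbb EV_k\le(1+K\beta_k^2)(1+\mathbb EV_k).
$$
Since $\prod_k(1+K\beta_k^2)<\infty$, the sequence $\mathbb EV_k$ is bounded. Summing the same inequality over $k$ then gives the second half of
$$
\sup_k\mathbb EV_k<\infty,\qquad \sum_k\alpha_k\mathbb EV_k<\infty.\tag{5}
$$

**Step 3: the truncated cube has summable increments.** Let $h_k=\min(|x_k|,1)^3$ and $s_k=|x_{k+1}-x_k|$. The function $\min(t,1)^3$ has slope at most $3\min(t,1)^2$, so
$$
|h_{k+1}-h_k|\le3s_k\min(|x_k|+s_k,1)^2\le6s_k\min(V_k,1)+6s_k^2.
$$
By (4), $\mathbb E_ks_k^2\le K\alpha_k^2(1+V_k)$, and hence $\mathbb E_ks_k\le K\alpha_k(1+V_k)$. Since $(1+V)\min(V,1)\le2V$, (5) yields
$$
\mathbb E\sum_k|h_{k+1}-h_k|\le K\sum_k\alpha_k\mathbb EV_k+K\sum_k\alpha_k^2<\infty.
$$
Thus $h_k$ converges almost surely. As $h_k\le V_k$, (5) also gives $\sum_k\alpha_kh_k<\infty$ almost surely. Because $\sum_k\alpha_k=\infty$, the limit of $h_k$ is zero. Hence $x_k\to0$. ∎

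### 4.1 On the Hypotheses

Time-scale separation enters only through the eventual inequality $\beta_k\ge L\alpha_k$. Stationarity enters only in Step 1. The proof therefore also covers (3) on off-policy i.i.d. triples whenever $\mathbf A$ is positive definite. An example is the 2-state problem with features $(1,2)$, where $\mathbf A=1/4$.

Chen et al. (2024) phrase their moment assumption as bounded second moments of the triple. In their finite model, this and (2) both hold automatically. Outside that model, the assumption must also control products, as (2) does.

**Proposition 2** (Unbounded features). *For general i.i.d. triples, Theorem 1 becomes false if (2) is replaced by $\mathbb E[|\phi|^2+r^2+|\phi'|^2]<\infty$.*

The example is given in the appendix.

### 4.2 On the Off-policy Statements

Theorems 3 and 4 of Chen et al. (2024) assert convergence of VMTDC and VMETD whenever the relevant matrices are nonsingular. The step sizes are non-summable and square-summable, with $\alpha_k=o(\beta_k)$. For VMTDC they also satisfy $\alpha_k=o(\zeta_k)$ and $\zeta_k=o(\beta_k)$.

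**Proposition 3** (Failure of VMTDC and VMETD). *Each of these two assertions fails on the 2-state problem for a suitable choice of features, rewards, discount factor and admissible step sizes.*

For VMTDC, the original argument identifies $\mathbb E[\psi\phi^\top]$ with $\mathbf A^\top$, although the two differ by $\bar\psi\bar\phi^\top$. For VMETD, it claims that the key matrix is positive definite, although that matrix can be negative. The appendix shows that the iterates themselves fail to converge to the stated limits.

## 5 Conclusion and Future Work

The convergence of VMTD follows from a second-moment estimate and the convergence of an absolutely summable series. The auxiliary iterate needs to be controlled only in mean square. Two directions remain: (1) finding an equally short argument for Markovian samples, and (2) modifying VMTDC and VMETD so that estimate (5) holds for them.

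## Appendix A: Relevant Proofs

The proof of Theorem 1 does not depend on this appendix.

### A.1 Proof of Proposition 2

Let $\phi$ be a symmetric real random variable with $\mathbb E\phi^2<\infty$ and $\mathbb E|\phi|^3=\infty$. Let $\phi'$ be an independent copy, and let $r=\xi\phi$ for an independent fair sign $\xi$. Then (1) holds and $\mathbf A=\mathbb E\phi^2>0$. Take $\alpha_k=(k+1)^{-2/3}$ and $\beta_k=(k+1)^{-3/5}$.

The increment $\theta_{k+1}-\theta_k$ equals $\alpha_k\xi_k\phi_k^2$ plus a term not involving $\xi_k$. Given the past, it therefore has absolute value at least $1$ with probability at least $p_k=\frac12\mathbb P(|\phi|^3\ge k+1)$. Since $\sum_kp_k=\infty$, the probability that no such increment occurs from time $n$ on is at most $\prod_{k\ge n}(1-p_k)=0$. So $\theta_k$ almost surely fails to converge. ∎

### A.2 Proof of Proposition 3

**VMTDC.** Take features $(1,2)$, zero rewards and $\gamma=5/6$. The sub-sampled triples are i.i.d., with $\phi$ uniform on $\{1,2\}$ and $\phi'=2$. Thus $\mathbf A=1/4$, $\mathbb E\phi^2=5/2$ and $b=0$, so the asserted limit is $0$. Choose
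$$
\alpha_k=\frac1{32(k+1)},\qquad\zeta_k=\frac1{4(k+1)^{3/4}},\qquad\beta_k=\frac1{(k+1)^{2/3}},
$$
and start from $\theta_0=1$, $u_0=\omega_0=0$. The updates give
$$
\theta_{k+1}-\theta_k=\frac{\alpha_k}{\zeta_k}(u_{k+1}-u_k)+\alpha_k\psi_k\phi_ku_k,\tag{6}
$$
where $\psi_k\phi_k=\pm2/3$ with equal probability.

Let $\tau$ be the first $k$ with $|\theta_k-1|>1/2$. For $k<\tau$ we have $|\delta_k|\le1$. Now $\omega_{k+1}$ is a convex combination of $\omega_k$ and $\delta_k$, and $u_{k+1}$ is a convex combination of $u_k$ and $e_k/\phi_k$. Hence $|\omega_k|\le1$ and $|u_k|\le2$ for $k\le\tau$.

The ratio $\alpha_k/\zeta_k$ decreases from $1/8$. By summation by parts, the first term on the right of (6), summed over $k<\min(n,\tau)$, has absolute value at most $1/4$. On $\{\tau\le n\}$ we therefore have $|N_n|>1/4$, where
$$
N_n=\sum_{k<n}\alpha_k\psi_k\phi_ku_k\mathbf 1_{\{k<\tau\}}.
$$
The summands are orthogonal, so $\mathbb EN_n^2\le\frac{16}9\sum_k\alpha_k^2<\frac1{288}$. Chebyshev's inequality gives $\mathbb P(\tau\le n)\le1/18$ for every $n$. With probability at least $17/18$, then, $\theta_k\ge1/2$ for all $k$.

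**VMETD.** Take features $\Phi=(5,4)^\top$ and $\gamma=1/4$. Let $\mathbf P_\pi$ and $r_\pi$ be the transition matrix and reward vector of the target policy. The behavior distribution is $d=(1/2,1/2)^\top$, and the emphatic weights are $f=(\mathbf I-\gamma\mathbf P_\pi^\top)^{-1}d=(1/2,5/6)^\top$. The asserted limit is $\mathbf A_{\rm VMETD}^{-1}b_{\rm VMETD}$, where
$$
\mathbf A_{\rm VMETD}=\Phi^\top\big(\mathrm{diag}(f)(\mathbf I-\gamma\mathbf P_\pi)-dd^\top\big)\Phi=-\tfrac14,\qquad
b_{\rm VMETD}=\Phi^\top\big(\mathrm{diag}(f)-df^\top\big)r_\pi.
$$
Choose $\beta_k=1/(k+1)$ and $\alpha_k=\beta_k/(360\log(k+3))$.

We use two facts. First, $F_k\in[1,2]$ restarts at $1$ after every *left* action, so the strong law of large numbers, applied to the cycles between restarts, gives the time averages below. Second, $\alpha_k$ is decreasing and non-summable. By summation by parts, if the averages of a sequence $c_k$ tend to $c\ne0$, then $\sum_k\alpha_kc_k$ diverges to infinity with the sign of $c$.

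The original key matrix is derived for consecutive transitions, whereas the original statement assumes independent triples. We treat both readings.

*Consecutive transitions.* Take zero rewards, $\theta_0=1$ and $\omega_0=0$. Then $F_k\rho_k\delta_k=G_k\theta_k$, where $G_k=F_k\rho_k(1-\phi_k)$. Since $F_k=1$ in state 1, we have $|G_k|\le12$. The stationary means of $G$ in states 1 and 2 are $-4$ and $-5$, so $\mathrm{Cov}(G,\phi)=1/4$.

With $q_k=\omega_k/\theta_k$ and $c_k=(G_k-q_k)\phi_k$, the updates become
$$
\theta_{k+1}=(1+\alpha_kc_k)\theta_k,\qquad q_{k+1}=\frac{(1-\beta_k)q_k+\beta_kG_k}{1+\alpha_kc_k}.
$$
By induction, $\theta_k>0$, $|q_k|\le24$ and $|\alpha_kc_k|\le180\alpha_k\le\beta_k/2$. Consequently $(k+1)q_{k+1}=kq_k+G_k+o(1)$, so $q_k\to\mathbb EG$ and the averages of $c_k$ tend to $1/4$. Thus $\sum_k\alpha_kc_k=+\infty$, while $\sum_k\alpha_k^2c_k^2<\infty$. It follows that $\theta_k\to\infty$ almost surely.

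*Independent transitions.* Let every reward be $1$. Then $b_{\rm VMETD}=-1/6$, and the asserted limit is $2/3$. Here $F_k$ is independent of the $k$th transition and has limiting mean $4/3$. Also, $\omega_k$ is the average of $F_j\rho_j\delta_j$ over $j<k$. Almost surely on the event $\{\theta_k\to2/3\}$, the averages of $e_k\phi_k$ therefore tend to
$$
\tfrac43\,\mathrm{Cov}\big(1+\tfrac23(1-\phi),\,\phi\big)=-\tfrac29.
$$
This forces $\theta_k\to-\infty$, so the event has probability zero. ∎
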